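# A Nash Product Principle for the Linearized Douglas–Rachford Method on Inconsistent Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the Douglas–Rachford splitting method with linearization computes when the split feasibility problem $x\in C$, $Ax\in Q$ has no solution. The method adds a projection step of constant weight $\mu>0$ to a self-adaptive step of constant weight $\sigma>0$, where $\mu+\sigma<2$. We assume that $A$ has dense range, that this range meets $Q$, and that $A(C)-Q$ is closed. For $\mu+\sigma\ge 2/3$, we prove that the method converges weakly for all such sets and all initial points if and only if $\mu+\sigma\kappa^2\le2$, where $\kappa$ is the condition number of $A^*$. In the inconsistent case the limit then maximizes the Nash product $d_C(x)^\sigma d_Q(Ax)^\mu$ over the Pareto-efficient points. For $\mu+\sigma<2/3$, we locate the threshold up to a constant factor. We also determine exactly when, on every such inconsistent problem, all stationary points have the same residuals.

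**Keywords:** inconsistent split feasibility problem; Douglas–Rachford splitting method with linearization; self-adaptive stepsize; Nash product; condition number

**MSC:** 47H09; 47J25; 65K05; 90C25

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of nonzero real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find}\quad x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

We write $\Gamma$ for its solution set. Errors in the data can make $\Gamma$ empty, and this inconsistent case is our subject.

For methods with prescribed stepsizes, inconsistency is well understood. Byrne's CQ algorithm [2] and the simultaneous projection method [3] converge to least-squares solutions when these exist; see also the survey [4]. The self-adaptive stepsize of López et al. [5] avoids the use of $\|A\|$, but its analysis in [5,6] assumes $\Gamma\ne\varnothing$.

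Tang et al. [7] gave the two constraints separate stepsizes. Hu et al. [8] recovered this scheme by linearizing the Douglas–Rachford method, and enlarged its parameter range. With constant parameters, their iteration [8, Equation (10)] is

$$x^{k+1}=x^k-\mu(I-P_C)x^k-\sigma\eta_kA^*(I-P_Q)Ax^k,\qquad \eta_k=\frac{\|(I-P_Q)Ax^k\|^2}{\|A^*(I-P_Q)Ax^k\|^2}, \tag{2}$$

where the last term is zero if $Ax^k\in Q$. In [8], $\mu=\beta\theta$ and $\sigma=(1-\beta)\rho$ with $\beta\in(0,1)$ and $\theta,\rho\in(0,2)$. This amounts to

$$\mu>0,\qquad\sigma>0,\qquad\mu+\sigma<2,$$

which we assume throughout. If $\Gamma\neq\varnothing$, the iterates converge weakly to a solution [8, Theorem 1].

What does (2) compute if $\Gamma=\varnothing$? Each step is a gradient step for $\frac\mu2d_C^2+\frac{\sigma\eta_k}2d_Q^2\circ A$. Because only one of the two stepsizes adapts, the iterate itself sets the relative weight of the constraints, and the minimizers move with that weight.

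The scheme is also the simultaneous subgradient projection method for $d_C$ and $d_Q\circ A$, with relaxation parameter $\mu+\sigma$. Butnariu et al. [9] pointed out that the behavior of that method on inconsistent problems was unknown, and they analyzed a different algorithm in its place. We know of no published convergence theorem for (2) in the inconsistent case, except when $\eta_k$ is constant.

We assume that $A^*$ is injective, which is what makes (2) well defined for every $Q$ and every $x^0$. For a matrix this means full row rank. Put

$$\kappa=\frac{\|A\|}{\inf_{\|y\|=1}\|A^*y\|}\in[1,\infty],\qquad \Pi(x)=d_C(x)^\sigma\, d_Q(Ax)^\mu .$$

For inconsistent problems in which $A^{-1}(Q)\neq\varnothing$ and $A(C)-Q$ is closed, we prove the following.

- The stationary points of (2) are the critical points of $\Pi$ at which $\Pi>0$. Their residuals are unique on every such problem if and only if $(\kappa-1/\kappa)^2\le8(\mu+\sigma)^2/(\mu\sigma)$.
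- If $\mu+\sigma\kappa^2\le\min\{2,3(\mu+\sigma)\}$, the iterates converge weakly to a maximizer of $\Pi$ over the Pareto-efficient points, and the residuals converge in norm.
- If $\mu+\sigma\kappa^2>\min\{2,14(\mu+\sigma)\}$, convergence fails for some affine sets $C$ and $Q$.

Thus $\mu+\sigma\kappa^2\le2$ is the exact condition whenever $\mu+\sigma\ge2/3$. This range includes the unrelaxed method and all over-relaxed ones. The result does not follow from the theory of averaged mappings, since the iteration map need not be nonexpansive.

Products of residuals have appeared elsewhere. Regińska [10] selects a Tikhonov parameter by *minimizing* such a product. Bogomolnaia et al. [11] identify competitive divisions of bads with critical points of a Nash product on the efficient frontier. For $\mu=\sigma$, our uniqueness threshold coincides with the convexity threshold for a product of two quadratic forms, determined by Lin and Sinnamon [12] following Zhao [13].

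Section 2 collects the tools. Section 3 describes the stationary points, and Section 4 proves convergence. Section 5 gives the examples of divergence and the resulting exact criterion. Section 6 lists what remains open.

## 2. Preliminaries

We write $d_K$ and $P_K$ for the distance to and the projection onto a nonempty closed convex set $K$, and $\rightharpoonup$ for weak convergence. We set $W=AA^*$.

**Definition 1.** *The pair $(C,Q)$ is* admissible *if $A^{-1}(Q)\ne\varnothing$ and $A(C)-Q$ is closed.*

If $\kappa<\infty$, then $A$ is onto. In that case the pair is admissible if $C$ is bounded, or if both sets are polyhedra in Euclidean spaces.

**Lemma 1** (see [14]). *Let $K$ be a nonempty closed convex subset of a Hilbert space.*

(i) *$\langle x-P_Kx,\,P_Kx-z\rangle\ge0$ for all $x$ and all $z\in K$.*

(ii) *$\frac12d_K^2$ is convex and Fréchet differentiable, with nonexpansive gradient $I-P_K$.*

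(iii) *If $x^k\rightharpoonup x$ and $(I-P_K)x^k\to d$, then $(I-P_K)x=d$.*

With $D=I-P_K$, two applications of (i) give

$$\langle\alpha Dx-\bar\alpha D\bar x,\;x-\bar x\rangle\ge\langle\alpha Dx-\bar\alpha D\bar x,\;Dx-D\bar x\rangle\qquad(\alpha,\bar\alpha\ge0). \tag{3}$$

**Lemma 2** ([14], Lemma 2.47). *Let $S$ be a nonempty subset of a Hilbert space. If $\|x^k-\bar x\|$ converges for each $\bar x\in S$, and all weak sequential cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

The next lemma will control the variation of the stepsize.

**Lemma 3.** *Let $N>1$ and $q,\bar q\in[1,N]$. Write $q=1+(N-1)\sin^2\varphi$ and $\bar q=1+(N-1)\sin^2\bar\varphi$ with $\varphi,\bar\varphi\in[0,\pi/2]$, and set*

$$\begin{aligned}\xi&=N\sin^2\varphi\,\cos(\varphi-\bar\varphi)+\cos\varphi\cos\bar\varphi,\\ \bar\xi&=N\sin^2\bar\varphi\,\cos(\varphi-\bar\varphi)+\cos\varphi\cos\bar\varphi .\end{aligned}$$

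(i) *If $I\le W\le NI$, and $e,\bar e$ are unit vectors with $\langle We,e\rangle=q$ and $\langle W\bar e,\bar e\rangle=\bar q$, then*
$$\langle(NqI-W)e,\bar e\rangle\le(N-1)\xi,\qquad\langle(N\bar qI-W)e,\bar e\rangle\le(N-1)\bar\xi .$$

(ii) *$(\xi-\bar\xi)^2\le\frac43N(q\bar q-\xi\bar\xi)$, with strict inequality if $q\ne\bar q$.*

**Proof.** Put $a=\sin\varphi\sin\bar\varphi$, $b=\cos\varphi\cos\bar\varphi$, $c=b+a=\cos(\varphi-\bar\varphi)$ and $d=b-a=\cos(\varphi+\bar\varphi)$.

(i) The Cauchy–Schwarz inequality for the positive operators $W-I$ and $NI-W$ gives
$$\langle(W-I)e,\bar e\rangle\le(N-1)a,\qquad\langle(NI-W)e,\bar e\rangle\le(N-1)b .$$
Since
$$(N-1)(NqI-W)=N(q-1)(W-I)+(Nq-1)(NI-W),$$
we get $\langle(NqI-W)e,\bar e\rangle\le N(q-1)a+(Nq-1)b=(N-1)\xi$. The second bound is symmetric.

(ii) We have $\sin^2\varphi+\sin^2\bar\varphi=1-cd$ and $(\sin^2\varphi-\sin^2\bar\varphi)^2=(1-c^2)(1-d^2)$. Moreover,
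$$q\bar q=(Na+b)^2+N(1-c^2),\qquad\xi\bar\xi=N^2a^2c^2+Nbc(1-cd)+b^2 .$$
Using $2a-c=-d$, we obtain
$$q\bar q-\xi\bar\xi=N(1-c^2)(Na^2+1-bd),\qquad(\xi-\bar\xi)^2=N^2(1-c^2)\,c^2(1-d^2).$$
Both vanish if $q=\bar q$. Otherwise $d\le c<1$, and it suffices to show that $c^2(1-d^2)<\frac43(1-bd)$. This is clear for $d\le0$. For $d>0$, we use $b\le(1+d)/2$ to get
$$\tfrac43(1-bd)\ge\tfrac23(1-d)(2+d)\ge1-d^2>c^2(1-d^2).\qquad\square$$

## 3. Stationary Points of the Method

Define the residuals $u(x)=(I-P_C)x$ and $r(x)=(I-P_Q)Ax$, and put

$$\eta(x)=\frac{\|r(x)\|^2}{\|A^*r(x)\|^2},\qquad w(x)=\sigma\eta(x)r(x),\qquad p(x)=\mu u(x)+A^*w(x),$$

with $w(x)=0$ if $r(x)=0$. Then (2) reads $x^{k+1}=x^k-p(x^k)$. We often omit the argument $x$, and a bar denotes evaluation at $\bar x$.

**Definition 2.** *A point $x$ is* stationary *if $p(x)=0$. It is* efficient *if no point makes one of $\|u\|,\|r\|$ smaller without making the other larger. We write $S$ for the set of stationary points, and $\mathcal M$ for the set of maximizers of $\Pi=\|u\|^\sigma\|r\|^\mu$ over the efficient points.*

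**Theorem 1.** *Let $(C,Q)$ be admissible and $\Gamma=\varnothing$.*

(i) *A point $\bar x$ is stationary if and only if $\Pi(\bar x)>0$ and $\nabla\Pi(\bar x)=0$. In that case $\bar x$ is efficient, and*
$$\sigma\frac{\|u(x)\|}{\|\bar u\|}+\mu\frac{\|r(x)\|}{\|\bar r\|}\ge\mu+\sigma\qquad\text{for all }x\in\mathcal H_1. \tag{4}$$

(ii) *$\varnothing\ne\mathcal M\subseteq S$.*

**Proof.** (i) If one residual vanishes at a stationary point, so does the other, contradicting $\Gamma=\varnothing$. Where both are nonzero,
$$\nabla\log\Pi=\sigma\frac{u}{\|u\|^2}+\mu\frac{A^*r}{\|r\|^2}=\mu\sigma\left(\frac{\mu u}{\|\mu u\|^2}+\frac{A^*w}{\|A^*w\|^2}\right).$$
The map $y\mapsto y/\|y\|^2$ is odd and injective, so this gradient vanishes exactly when $p=0$. The left side of (4) is convex in $x$, and its gradient at $\bar x$ is $\nabla\log\Pi(\bar x)=0$. This proves (4), which implies efficiency.

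(ii) For $\lambda>0$, let $V(\lambda)=\inf_x\{\|u(x)\|^2+\lambda\|r(x)\|^2\}$. Minimizing $\|x-c\|^2+\lambda\|Ax-y\|^2$ first over $x$, and then over $c\in C$ and $y\in Q$, gives
$$V(\lambda)=\inf_{z\in A(C)-Q}\langle(W+\lambda^{-1}I)^{-1}z,z\rangle .$$
The set $A(C)-Q$ is closed and convex and misses $0$. Hence both infima are attained, and $V(\lambda)>0$.

The minimizers $x_\lambda$ are characterized by $u_\lambda=-\lambda A^*r_\lambda$; in particular, $r_\lambda\neq0$. By (3),
$$0\le\langle u_\lambda-u_{\lambda'},x_\lambda-x_{\lambda'}\rangle\le-\langle\lambda r_\lambda-\lambda'r_{\lambda'},\,r_\lambda-r_{\lambda'}\rangle ,$$
so $\lambda\|r_\lambda-r_{\lambda'}\|\le|\lambda-\lambda'|\,\|r_{\lambda'}\|$. Thus $r_\lambda$ is unique and continuous in $\lambda$. The inequalities
$$(\lambda-\lambda')\|r_\lambda\|^2\le V(\lambda)-V(\lambda')\le(\lambda-\lambda')\|r_{\lambda'}\|^2$$
now show that $V'(\lambda)=\|r_\lambda\|^2$.

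Put $\gamma=\sigma/(\mu+\sigma)$ and $g(\lambda)=\gamma^\gamma(1-\gamma)^{1-\gamma}\lambda^{\gamma-1}V(\lambda)$. The weighted arithmetic–geometric mean inequality gives
$$\Pi(x_\lambda)^{2/(\mu+\sigma)}\le g(\lambda), \tag{5}$$
with equality exactly when $\mu\|u_\lambda\|^2=\sigma\lambda\|r_\lambda\|^2$. This condition is equivalent to $g'(\lambda)=0$. It is also equivalent to $\mu\lambda=\sigma\eta(x_\lambda)$, that is, to $x_\lambda\in S$.

Testing $V$ with a point of $C$ and with a point of $A^{-1}(Q)$ shows that $g(\lambda)\to0$ as $\lambda\to0$ and as $\lambda\to\infty$. So $g$ has a maximum at some $\lambda^*$. The point $x_{\lambda^*}$ is stationary, hence efficient, and it gives equality in (5).

Finally, let $x$ be efficient with $\Pi(x)>0$. Then $u$ is a negative multiple of $A^*r$, since otherwise the direction $-u/\|u\|-A^*r/\|A^*r\|$ would decrease both residual norms. So $x$ is a minimizer $x_\lambda$ for some $\lambda>0$, and (5) gives $\Pi(x)\le\Pi(x_{\lambda^*})$. Equality here forces equality in (5), and hence $x\in S$. $\square$

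**Remark 1.** *Taking $x\in A^{-1}(Q)$ or $x\in C$ in (4) shows how a stationary point shares the inconsistency between the constraints:*
$$d_C(\bar x)\le\frac{\sigma}{\mu+\sigma}\inf_{Ax\in Q}d_C(x),\qquad d_Q(A\bar x)\le\frac{\mu}{\mu+\sigma}\inf_{x\in C}d_Q(Ax).$$

All our counterexamples come from planar problems of the form

$$A_0=\operatorname{diag}(1,\tau),\qquad Q_0=\{0\},\qquad C_0\subset\mathbb R^2\setminus\{0\}\ \text{ nonempty, closed and convex}. \tag{6}$$

The next lemma transfers them to the given operator $A$.

**Lemma 4.** *Let $1\le\tau_0<\kappa$. There are a number $\tau>\tau_0$ and a two-dimensional subspace $F\subseteq\mathcal H_1$, identified isometrically with $\mathbb R^2$, with the following property. For each problem (6), with associated maps $u_0$ and $p_0$, there is an inconsistent admissible pair for $A$ such that $u=u_0\circ P_F$ and $p=p_0\circ P_F$. Both sets are affine if $C_0$ is affine.*

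**Proof.** Let $E$ be spanned by unit vectors $y_1,y_2$ with $\|A^*y_2\|>\tau_0\|A^*y_1\|$. Diagonalizing the form $\|A^*y\|^2$ on $E$ gives an orthonormal basis $e_1,e_2$ of $E$ with $A^*e_i=\alpha_if_i$, where $f_1,f_2$ are orthonormal, $\alpha_i>0$ and $\tau=\alpha_2/\alpha_1>\tau_0$.

Take $F=\operatorname{span}\{f_1,f_2\}$, $C=C_0+F^\perp$ and $Q=E^\perp$. Then $r(x)=\sum_i\alpha_i\langle x,f_i\rangle e_i$. The common factor $\alpha_1$ cancels in $\eta A^*r$, which gives the formulas for $u$ and $p$. Since $P_EA$ vanishes on $F^\perp$ and maps $F$ bijectively onto $E$, the set $A(C)-Q=P_EA(C_0)+E^\perp$ is closed and misses $0$. $\square$

**Theorem 2.** *The residual pair $(u,r)$ is constant on $S$ for every inconsistent admissible pair if and only if $\kappa<\infty$ and*
$$\Big(\kappa-\frac1\kappa\Big)^2\le\frac{8(\mu+\sigma)^2}{\mu\sigma}. \tag{7}$$
*In that case $S=\mathcal M$ for every such pair.*

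**Proof.** Keep $\gamma=\sigma/(\mu+\sigma)$. For $y\ne0$, put $R(y)=\|A^*y\|^\gamma\|y\|^{1-\gamma}$ and
$$z(y)=\frac1\mu Wy+\frac{\|A^*y\|^2}{\sigma\|y\|^2}\,y=\frac{\mu+\sigma}{\mu\sigma}\,\|A^*y\|^2\,\frac{\nabla R(y)}{R(y)} .$$
At a stationary point $x$, we have $z(w)=r-Au=AP_Cx-P_QAx$. Hence, for $x,\bar x\in S$, Lemma 1(i) gives
$$\langle w,z(\bar w)-z(w)\rangle=\mu\langle u,P_Cx-P_C\bar x\rangle+\langle w,P_QAx-P_QA\bar x\rangle\ge0. \tag{8}$$

Consider any two-dimensional subspace of $\mathcal H_2$, with basis $e_1,e_2$ and ratio $\tau\in[1,\kappa]$ as in the proof of Lemma 4. The function $h(\varphi)=R(\cos\varphi\,e_1+\sin\varphi\,e_2)$ is a positive multiple of $t^{\gamma/2}$, where $t=1+(\tau^2-1)\sin^2\varphi$. Since $(t')^2=4(t-1)(\tau^2-t)$ and $t''=2(1+\tau^2-2t)$, we find
$$\begin{aligned}\frac{t^2(h+h'')}{h}&=(1-\gamma^2)t^2-\gamma(1-\gamma)(1+\tau^2)t+\gamma(2-\gamma)\tau^2\\&=\big(\gamma\tau^2+(1-\gamma)t\big)\big(\gamma+(1-\gamma)t\big)-2\gamma(1-\gamma)(t-1)(\tau^2-t).\end{aligned}$$
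The two expressions show that this quadratic is positive outside $(1,\tau^2)$. Its discriminant has the sign of $\gamma(1-\gamma)(\tau-1/\tau)^2-8$.

Suppose that (7) holds. Then, in every plane, $h+h''\ge0$ with only isolated zeros. At a unit vector, the Hessian of $R$ in that plane has radial eigenvalue $0$ and tangential eigenvalue $h+h''$. So $R$ is strictly convex on every line missing the origin. It follows that $\langle\nabla R(\bar w),w\rangle\le R(w)$, with equality only if $w$ is a positive multiple of $\bar w$. By (8),
$$\|A^*w\|^2\le\|A^*\bar w\|^2\frac{\langle\nabla R(\bar w),w\rangle}{R(\bar w)}\le\|A^*\bar w\|^2\frac{R(w)}{R(\bar w)} .$$
Exchanging $w$ and $\bar w$ shows that equality holds throughout. Thus $w=\alpha\bar w$ with $\alpha>0$ and $\alpha^2=\alpha$, so $w=\bar w$. On $S$, the vector $w$ determines $u$ and $r$. Hence $\Pi$ is constant on $S$, and Theorem 1 gives $S=\mathcal M$.

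Suppose that (7) fails. By Lemma 4, we may work with (6), where $\tau$ makes the discriminant positive. Then $h+h''$ changes sign on $(0,\pi/2)$. The polar angle of $\nabla R$ is $\varphi+\arctan(h'/h)$. Its derivative is $h(h+h'')/(h^2+h'^2)$, so it is not injective. As $z$ is positively homogeneous, there are $w_1\ne w_2$ with $z(w_1)=z(w_2)\ne0$. Take $C_0=\{c\}$ with $A_0c=z(w_1)$. The points $x_i=c-A_0^*w_i/\mu$ satisfy $w(x_i)=w_i$. They are therefore stationary, and $u(x_1)\ne u(x_2)$. $\square$

## 4. Convergence Analysis

In this section, $(C,Q)$ is admissible, $\Gamma=\varnothing$, and

$$\mu+\sigma\kappa^2\le\Lambda:=\min\{2,\,3(\mu+\sigma)\}. \tag{9}$$

Multiplying $A$ and $Q$ by the same positive number changes neither $p$ nor $\mathcal M$. We may therefore assume that $I\le W\le\kappa^2I$. Put
$$n=\Lambda-\mu,\qquad N=n/\sigma .$$
Then $N>1$ because $\Lambda>\mu+\sigma$, and $N\ge\kappa^2$ by (9).

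Fix $\bar x\in S$. Set $q(x)=1/\eta(x)$ if $r(x)\ne0$, and $q(x)=\bar q$ otherwise. In both cases $q\in[1,N]$, $r=qw/\sigma$ and $\langle Ww,w\rangle=q\|w\|^2$. The next two lemmas give lower bounds for
$$\Delta(x)=\Lambda\langle p(x),x-\bar x\rangle-\|p(x)\|^2 .$$
The usual monotonicity argument compares $p(x)$ with $p(\bar x)$. Since $p(\bar x)=0$, we may instead subtract $s\,p(\bar x)$ and choose the multiplier $s$ according to $x$, in the spirit of the S-procedure.

**Lemma 5.** *For all $x\in\mathcal H_1$ and $s\ge0$,*
$$\Delta(x)\ge\frac1{\mu n}\Big\|n\mu u+\frac{\Lambda(1+s)}2A^*\bar w-\mu A^*w\Big\|^2+\frac\Lambda n\Phi(s), \tag{10}$$
*where*
$$\Phi(s)=N\langle w-s\bar w,\,qw-\bar q\bar w\rangle-\langle W(w-s\bar w),\,w-\bar w\rangle-\frac{\Lambda(1-s)^2}{4\mu}\bar q\|\bar w\|^2 .$$

**Proof.** Write $a=\mu u$, $b=A^*w$ and $\bar b=A^*\bar w=-\mu\bar u$. We have $p=a+b=\mu(u-s\bar u)+A^*(w-s\bar w)$. Applying (3) to $C$ and to $Q$ gives
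$$\langle p,x-\bar x\rangle\ge\frac1\mu\langle a+s\bar b,\,a+\bar b\rangle+\frac1\sigma\langle w-s\bar w,\,qw-\bar q\bar w\rangle .$$
Completing the square in $a$ gives the identity
$$\begin{aligned}\frac\Lambda\mu\langle a+s\bar b,a+\bar b\rangle-\|a+b\|^2={}&\frac1{\mu n}\Big\|na+\frac{\Lambda(1+s)}2\bar b-\mu b\Big\|^2\\&-\frac\Lambda n\Big[\langle b-s\bar b,b-\bar b\rangle+\frac{\Lambda(1-s)^2}{4\mu}\|\bar b\|^2\Big].\end{aligned}$$
Since $1/\sigma=N/n$, these two relations yield (10). $\square$

**Lemma 6.** *There is a continuous function $\delta:[1,N]\to[0,\infty)$, positive except at $\bar q$, such that $\Delta(x)\ge\delta(q(x))$ for all $x$.*

**Proof.** Write $w=\|w\|e$ and $\bar w=\|\bar w\|\bar e$ with unit vectors $e,\bar e$, taking $e=\bar e$ if $w=0$. Recall that $\bar w\ne0$ by Theorem 1. Put $\nu=\Lambda/(4\mu(N-1))$. Expanding $\Phi$ gives
$$\begin{aligned}\Phi(s)={}&(N-1)\Big(q\|w\|^2+\bar q\,[s-\nu(1-s)^2]\,\|\bar w\|^2\Big)\\&-\Big(s\langle(NqI-W)e,\bar e\rangle+\langle(N\bar qI-W)e,\bar e\rangle\Big)\|w\|\|\bar w\| .\end{aligned}$$
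Apply Lemma 3(i), and then minimize the resulting quadratic in $\|w\|$. For $s\ge0$, this gives
$$\Phi(s)\ge\frac{(N-1)\|\bar w\|^2}{4q}\,G(s),\qquad G(s)=4q\bar q\,[s-\nu(1-s)^2]-(s\xi+\bar\xi)^2. \tag{11}$$
The function $G$ is a strictly concave quadratic, and
$$\max_{s\in\mathbb R}G(s)=\frac{4q\bar q\nu}{\xi^2+4q\bar q\nu}\Big[\Big(4+\frac1\nu\Big)(q\bar q-\xi\bar\xi)-(\xi-\bar\xi)^2\Big].$$
Since $\Lambda-\mu=\sigma N$ and $\Lambda\le3(\mu+\sigma)$,
$$4+\frac1\nu=\frac{4N(\mu+\sigma)}{\Lambda}\ge\frac43N .$$
By Lemma 3(ii), $\max G$ is nonnegative, and it is positive if $q\ne\bar q$. It also depends continuously on $q$. As $G(s)<0$ for $s\le0$, the maximum is attained at some $s>0$. Using this $s$ in (10) and (11) proves the lemma with
$$\delta(q)=\frac{\Lambda(N-1)\|\bar w\|^2}{4nq}\max_{s\in\mathbb R} G(s).\qquad\square$$

**Theorem 3.** *Let $(C,Q)$ be admissible, let $\Gamma=\varnothing$, and assume (9). For every $x^0$, the sequence (2) converges weakly to a point $\hat x\in\mathcal M$. Moreover, $u(x^k)\to u(\hat x)$ and $r(x^k)\to r(\hat x)$ in norm.*

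**Proof.** By Theorem 1, $S\ne\varnothing$. Let $\bar x\in S$. Lemma 6 gives $\Delta\ge0$, and hence $\langle p(x),x-\bar x\rangle\ge0$. Since $\Lambda\le2$,
$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\Delta(x^k).$$
So $\|x^k-\bar x\|$ converges and $\Delta(x^k)\to0$. By Lemma 6 and the compactness of $[1,N]$, we get $q_k:=q(x^k)\to\bar q$.

The sequences $w^k=w(x^k)$ and $y^k=w^k-\bar w$ are bounded. With $s=1$, inequality (10) becomes
$$n\Delta(x^k)\ge\mu\big\|n(u(x^k)-\bar u)-A^*y^k\big\|^2+\Lambda\langle(N\bar qI-W)y^k,y^k\rangle+\Lambda N(q_k-\bar q)\langle w^k,y^k\rangle .$$
The left side and the last term tend to zero, and the other two terms are nonnegative. Therefore
$$n(u(x^k)-\bar u)-A^*y^k\to0,\qquad\langle(N\bar qI-W)y^k,y^k\rangle\to0. \tag{12}$$

We claim that $y^k\to0$. If $\bar q>1$, this follows from $N\bar qI-W\ge N(\bar q-1)I$. If $\bar q=1$, then $(W-I)\bar w=0$, and so
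$$\langle(W-I)y^k,y^k\rangle=(q_k-1)\|w^k\|^2\to0.$$
Adding this to the second limit in (12) gives $(N-1)\|y^k\|^2\to0$, which proves the claim.

It follows that $u(x^k)\to\bar u$ and $r(x^k)=q_kw^k/\sigma\to\bar r$. By Lemma 1(iii), every weak sequential cluster point of $\{x^k\}$ has residuals $(\bar u,\bar r)$ and is thus stationary. Lemma 2 gives $x^k\rightharpoonup\hat x\in S$. Finally, Theorem 1 allows us to choose $\bar x\in\mathcal M$. Since $\hat x$ has the same residuals as $\bar x$, it belongs to $\mathcal M$. $\square$

## 5. Examples of Divergence

The first two examples have the form (6) and exhibit two different ways in which convergence can fail. In both, $\eta\le1$, so $p$ is continuous and the limit of any convergent orbit is stationary.

**Example 1.** *Let $\mu+\sigma\tau^2>2$ and $C_0=\{(1,0)\}$. Then (2) has an orbit of period two, and it diverges for almost every $x^0$.*

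The iteration map is
$$x\mapsto\big(\mu+(1-\mu-\sigma\eta)x_1,\;(1-\mu-\sigma\tau^2\eta)x_2\big),\qquad\eta=\frac{x_1^2+\tau^2x_2^2}{x_1^2+\tau^4x_2^2}.$$
The number $\eta^*=(2-\mu)/(\sigma\tau^2)$ lies in $(\tau^{-2},1)$. Take $x_1=\mu/(\mu+\sigma\eta^*)$, and choose $x_2\ne0$ so that $\eta=\eta^*$. The map then exchanges $(x_1,x_2)$ and $(x_1,-x_2)$.

The only stationary point is $(\mu/(\mu+\sigma),0)$, and near it $|1-\mu-\sigma\tau^2\eta|>1$. A convergent orbit must therefore have $x_2^k=0$ for some $k$. Up to the first such index, $x^k_2$ is a rational function of $x^0$. The periodic orbit shows that this function is not identically zero. Hence the convergent orbits start in a null set.

**Example 2.** *Let $\tau>1$ and $(\tau+1/\tau)^2>16+8\mu/\sigma$. There is a line $C_0$ for which (2) diverges for almost every $x^0$.*

Put $M=\operatorname{diag}(1,\tau^2)$ and $\bar\eta=(1+\tau^2)/(4\tau^2)$. As $\tau^2>3$, we have $\bar\eta\in(\tau^{-2},1)$. Choose a unit vector $e$ with $\langle M^{-1}e,e\rangle=\bar\eta$, and let $C_0=\{x:\langle x,e\rangle=1\}$. Then
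$$p(x)=\mu(\langle x,e\rangle-1)e+\sigma v(x),\qquad v(x)=\eta(x)Mx,\qquad\eta(x)=\frac{\langle Mx,x\rangle}{\|Mx\|^2}.$$
At a zero of $p$, the vector $Mx$ must be parallel to $e$. So the only stationary point is $\bar x=\frac{\mu}{(\mu+\sigma)\bar\eta}M^{-1}e$, and $\eta(\bar x)=\bar\eta$.

We have $Dv=\eta M+(Mx)(\nabla\eta)^{\mathsf T}$, where $\nabla\eta=2(Mx-\eta M^2x)/\|Mx\|^2$ is orthogonal to $x$. If $e^\perp$ is a unit vector orthogonal to $e$, then $\langle Me^\perp,e^\perp\rangle=\tau^2\bar\eta$ and $\langle Me,e\rangle=1+\tau^2-\tau^2\bar\eta$. At $\bar x$, it follows that
$$\operatorname{tr}Dv=2-\tfrac18(\tau+1/\tau)^2,\qquad\det Dv=\langle Dv\,e^\perp,e^\perp\rangle=\tau^2\bar\eta^2. \tag{13}$$
Thus $J=Dp(\bar x)=\mu ee^{\mathsf T}+\sigma Dv(\bar x)$ satisfies
$$\operatorname{tr}J=\mu+2\sigma-\tfrac\sigma8(\tau+1/\tau)^2<0,\qquad\det J=\sigma(\mu+\sigma)\tau^2\bar\eta^2>0 .$$
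Both eigenvalues of $I-J$ have real part greater than $1$. So $\bar x$ is repelling, and an orbit can converge only by reaching it exactly.

As long as the orbit avoids $0$, the point $x^k$ is a rational function of $x^0$. This function has the invertible derivative $(I-J)^k$ at $\bar x$, so it is nonconstant. Hence the orbits that reach $0$ or $\bar x$ start in a null set.

**Theorem 4.** *Let $A^*$ be injective, and let $\mu,\sigma>0$ with $\mu+\sigma<2$. Consider the following property:*

(P) *For every admissible pair $(C,Q)$, consistent or not, and every $x^0$, the sequence (2) converges weakly.*

*Then* (P) *holds if $\mu+\sigma\kappa^2\le\min\{2,3(\mu+\sigma)\}$, and it fails if $\mu+\sigma\kappa^2>\min\{2,14(\mu+\sigma)\}$. In particular, when $\mu+\sigma\ge2/3$,*
$$\text{(P)}\iff\mu+\sigma\kappa^2\le2 .$$

**Proof.** Sufficiency follows from Theorem 3 if $\Gamma=\varnothing$, and from [8, Theorem 1] otherwise. If $\mu+\sigma\kappa^2>2$, apply Lemma 4 to Example 1. If $\mu+\sigma\kappa^2>14(\mu+\sigma)$, then $(\kappa+1/\kappa)^2>16+8\mu/\sigma$, and we apply Lemma 4 to Example 2. In both cases $\{P_Fx^k\}$ diverges for some $x^0$, so $\{x^k\}$ has no weak limit. $\square$

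**Remark 2.** *The bound $\mu+\sigma\kappa^2\le2$ ensures that every step obeys the classical restriction $\mu+\sigma\eta_k\|A\|^2\le2$. This alone does not imply convergence. For $\mu=\sigma=1/20$ and $\tau=5$, we have $\mu+\sigma\tau^2=1.3$, yet Example 2 applies. Some lower bound on $\mu+\sigma$ is therefore needed in the equivalence.*

**Remark 3.** *Let $\tau>2+\sqrt3$. The calculation (13) gives a nonzero point at which $\operatorname{tr}Dv<0$. If $C_0$ is a small disc around it, then $p=\sigma v$ is not monotone there, so $I-p$ is not nonexpansive. Theorem 3 nevertheless applies, for instance with $\mu=1$ and $\sigma=\tau^{-2}$.*

Our last example explains the restriction to constant parameters.

**Example 3.** *The adaptive weight of [8, Equation (11)] can cause divergence even when $\kappa=1$.*

Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=1$, $C=\{-1\}$, $Q=\{1\}$ and $\theta=\rho$. For $|x^k|<1$, that weight equals $\beta_k=\frac12+\frac{2-\theta}{2\theta}x^k$ whenever it is not clipped. Then
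$$x^{k+1}=x^k-\theta\beta_k(x^k+1)-\theta(1-\beta_k)(x^k-1)=-x^k .$$
If the clipping interval contains $1/2$ in its interior, every sufficiently small $x^0\ne0$ has period two.

## 6. Some Concluding Remarks

On inconsistent admissible problems, the separate stepsizes in (2) select a definite compromise. Under (9), the method converges weakly to an efficient point with the largest Nash product of the residuals. For $\mu+\sigma\ge2/3$, this condition cannot be weakened.

The criterion shows what a large self-adaptive weight costs when the data may be inconsistent. The values $\theta=1.59$, $\rho=1.86$ and $\beta=0.37$ used in [8, Example 1] give property (P) only for $\kappa$ up to about $1.1$. By contrast, $\mu=1$ and $\sigma<\kappa^{-2}$ give (P) for every surjective $A$.

Two questions remain open. For $\mu+\sigma<2/3$, we have not determined the exact threshold between the two bounds of Theorem 4. We also do not know whether the residuals converge under (9) when $A(C)-Q$ is not closed and no stationary point exists.
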